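**LETTER**

Claude

*Autonomous unpublished manuscript*

# Asymptotically Efficient Variance Correction for Expectation-Propagation Detection

**SUMMARY** The denoiser in expectation propagation (EP) needs an estimate of the instantaneous mean-square error (MSE) of its input. Existing corrections of this variance message are known to be consistent. This letter determines their best possible accuracy. Consider right-unitarily invariant matrices with a bounded, non-degenerate spectrum and i.i.d. non-Gaussian signals with finite moments. We construct a closed-form estimator with an asymptotically Gaussian error, and prove that in each fixed iteration no estimator based on the EP messages is asymptotically more accurate. As the number of iterations grows, the optimality extends to all estimators, provided that the signal is bounded, state evolution has a stable limit, and EP is Bayes-optimal in a sense robust to weak side information. These conditions are verified at every signal-to-noise ratio (SNR) for finite constellations over i.i.d. Rayleigh fading, when the antenna ratio exceeds an explicit threshold.

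**key words:** *expectation propagation, variance correction, asymptotic efficiency, posterior central limit theorem, massive MIMO*

## 1. Introduction

Expectation propagation (EP) with scalar variances alternates between a linear filter and a denoiser. It is also known as Bayes-optimal orthogonal [1] or vector [2] approximate message-passing, and goes back to Opper and Winther [3]. State evolution (SE) [2], [4] gives its mean-square error (MSE) in the large system limit.

In a finite dimension $N$, the squared error at the denoiser input is random. Oba and Takeuchi [5] pointed out that under-estimating it causes error propagation. They replaced the variance message with a residual-based estimator and proved its consistency [5, Theorem 1]. However, the deterministic SE value is consistent as well. Consistency therefore neither ranks corrections nor tells how good a correction can be.

This letter addresses both questions on the scale $N^{-1/2}$. The idea is to compute the exact posterior of the signal given the EP messages. It is a product measure reweighted by a function of a few statistics, and the instantaneous MSE is affine in those statistics.

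Other related estimators use the residual [1], [6] or the denoiser input [7], [8]. Their guarantees do not go beyond consistency. Finite-size versions of SE [9], [10] bound deviations from SE, and Bellec and Tan [11] obtained $\sqrt N$-consistent risk estimators for Gaussian matrices. These results give rates but not optimal constants. Posterior central limit theorems (CLTs) for linear statistics were proved in [12] in a low-SNR, mean-field regime. Averaging the likelihood given the iterates, as we do, was used in [13] to evaluate the free energy at high temperature.

There are three contributions. First, Theorem 1 gives a correction, its limiting error distribution, and a matching lower bound for all message-based estimators, under Assumptions 1 and 2 below. Second, Theorem 2 evaluates the optimal variance after many iterations for bounded signals and stable SE. Theorem 3 shows that no estimator at all beats this limit if EP is also robustly Bayes-optimal. Third, we treat conjugation-invariant finite constellations over i.i.d. Rayleigh fading with more receive than transmit antennas. There the limiting variance decays exponentially in the SNR, while that of [5] on the same messages decays at most quadratically.

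We write $\mathbb E$ for expectation, $\|\cdot\|_F$ for the Frobenius norm, $e_n$ for the $n$th unit vector, and $d_K$ for the Kolmogorov distance. The variable $Z$ is a real standard Gaussian. For a matrix $B$, $B^\perp$ is the projection onto the orthogonal complement of its columns. In gradients, transposes $\top$, and dot products, $\mathbb C^N$ is identified with $\mathbb R^{2N}$.

## 2. Mathematical Model

The signal $x\in\mathbb C^N$ is observed through
$$y=Ax+w\in\mathbb C^M,\qquad w\sim\mathcal{CN}(0,\sigma^2I),\tag{1}$$
where $A,x,w$ are independent and $A$ is known. In the large system limit, $N\to\infty$ with $\delta=M/N$ fixed.

**Assumption 1:** The elements of $x$ are i.i.d. copies of a variable $X$ with zero mean, unit variance, and finite moments of all orders. The law of $X$ is not $\mathcal{CN}(0,1)$.

**Assumption 2:** In the singular-value decomposition $A=U\Sigma V^H$, $V$ is Haar-distributed and independent of $(U,\Sigma)$. Almost surely, the eigenvalues of $A^HA$ stay bounded, and their empirical distribution converges to the law of a non-constant variable $\lambda$ with unit mean.

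We condition on $(U,\Sigma)$ throughout and denote the law of $x$ by $p$. The moment condition, the eigenvalue bound, and the two non-degeneracy conditions are additional to those stated in [5]. Our limits hold in probability or in distribution.

## 3. Expectation Propagation

### 3.1 Conventional EP

Let $(s_t,1/\alpha_t)$ be the mean and variance sent from module B to module A, and $(r_t,1/\beta_t)$ those sent back. Starting from $s_0=0$ and $\alpha_0=1$, module A computes
$$S_t=(\alpha_tI+\sigma^{-2}A^HA)^{-1},\quad v_t=\frac{\operatorname{Tr}S_t}{N},\quad m_t=s_t+\sigma^{-2}S_tA^H(y-As_t),$$
$$r_t=\frac{m_t-\alpha_tv_ts_t}{1-\alpha_tv_t},\qquad \beta_t^\circ=\frac1{v_t}-\alpha_t.\tag{2}$$
Module B computes the mean $x_B$ and the average variance $v_B$ of the law proportional to $e^{-\beta_t\|x-r_t\|^2}p(dx)$. It returns
$$s_{t+1}=\frac{x_B-\beta_tv_Br_t}{1-\beta_tv_B},\qquad \alpha_{t+1}=\frac1{v_B}-\beta_t.\tag{3}$$
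The message $1/\beta_t$ should estimate the instantaneous MSE
$$L_t=N^{-1}\|x-r_t\|^2.$$

Conventional EP uses $\beta_t=\beta_t^\circ$. Oba and Takeuchi [5] set $1/\beta_t$ to
$$\hat v_t^{\rm OT}=\frac1M\left\|A\{s_t+c_tA^H(\sigma^2I+AA^H/\alpha_t)^{-1}(y-As_t)\}-y\right\|^2,\tag{4}$$
where $c_t$ solves a quadratic equation determined by $\alpha_t$ and $\Sigma$.

Let $\mathcal F_t$ be the $\sigma$-field generated by $y$ and $\{s_j,r_j,V^Hs_j,V^Hr_j:j\le t\}$. An estimator is *message-based* if it is $\mathcal F_t$-measurable. This class contains (4) and all functions of the residuals and denoiser inputs.

A rule for $\beta_t$ is *admissible* if it is message-based and $\beta_t-\beta_t^\circ=O_p(N^{-1/2})$ for every $t$. We assume an admissible rule throughout.

The SE recursion starts from $\bar\alpha_0=1$ and reads
$$\bar v_t=\mathbb E\frac1{\bar\alpha_t+\lambda/\sigma^2},\quad \bar\beta_t=\frac1{\bar v_t}-\bar\alpha_t,\quad \bar\alpha_{t+1}=\frac1{\operatorname{mmse}(\bar\beta_t)}-\bar\beta_t.\tag{5}$$
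Here $\operatorname{mmse}(\beta)=\mathbb E\operatorname{Tr}\mathsf C$, where $\mathsf C$ is the real $2\times2$ covariance of $X$ given $\mathsf R=X+\mathsf H$, with independent $\mathsf H\sim\mathcal{CN}(0,1/\beta)$. Its derivative is $-2\mathbb E\operatorname{Tr}\mathsf C^2$. With $\mathsf c=(\alpha+\lambda/\sigma^2)^{-1}$, the two half-steps of (5) have slopes
$$\kappa_A=\frac{\operatorname{Var}\mathsf c}{(\mathbb E\mathsf c)^2},\qquad \kappa_B=\frac{2\mathbb E\operatorname{Tr}\mathsf C^2}{\operatorname{mmse}(\beta)^2}-1.\tag{6}$$

Both slopes are positive, since $\kappa_B=0$ would force a scalar linear denoiser and hence $X\sim\mathcal{CN}(0,1)$. Thus $\bar\alpha_t$ and $\bar\beta_t$ increase strictly. Jensen's inequality gives $\bar\beta_t\le\sigma^{-2}$, so (5) has a limit $(\alpha_*,\beta_*,v_*)$.

We need SE with a rate, in the spirit of [10]. The proof combines the conditioning technique [2], [4], [14] with the covariance structure found in [15].

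Write $u\simeq u'$ if $N^{-1}\sum_n|\sqrt N(u_n-u'_n)|^q=O_p(1)$ for all $q\ge1$. A tilde marks the solution of (5) for the empirical eigenvalue distribution.

**Lemma 1:** For any fixed number of iterations, there is a coupling with
$$r_t-x\simeq h_t,\qquad V^H(x-s_t)\simeq g_t,\qquad |\alpha_t-\tilde\alpha_t|+|\beta_t-\tilde\beta_t|=O_p(N^{-1/2}).$$
The objects $x,w,\{h_t\},\{g_t\}$ are independent. The last two are circularly symmetric Gaussian and i.i.d. across coordinates, with $\mathbb E[h_{j,n}^*h_{t,n}]=1/\tilde\beta_t$ and $\mathbb E[g_{j,n}^*g_{t,n}]=1/\tilde\alpha_t$ for $j\le t$.

*Proof:* Posterior moments of $X$ given $\mathsf R=r$ grow at most polynomially in $r$, locally uniformly in $\beta$. To see this, choose $c$ with $\mathbb P(|X|\le c)\ge1/2$. The normalizer is at least $e^{-\beta(|r|+c)^2}/2$, so the region $|X-r|>2(|r|+c)$ contributes a bounded amount to each moment of $|X-r|$. Derivatives in $(r,\beta)$ are polynomials in $r$, $\beta$, and such moments. By Hölder's inequality, element-wise maps with polynomially bounded derivatives preserve $\simeq$, even if their parameters change by $O_p(N^{-1/2})$.

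We use induction over half-steps. The induction hypothesis lets us replace each vector computed so far with its *ideal version*, built from $h_j$, $g_j$, and the SE parameters. Ideal versions have independent coordinates. Hence empirical averages are within $O_p(N^{-1/2})$ of their ideal expectations, which gives the claims on $\alpha_t$ and $\beta_t$.

Let $q_t$ and $h'_t$ be the ideal versions of $x-s_t$ and $V^H(r_t-x)$. With $\langle u,u'\rangle=N^{-1}\mathbb E[u^Hu']$, we claim
$$\langle q_j,q_t\rangle=\frac1{\tilde\alpha_t},\quad\langle h'_j,h'_t\rangle=\frac1{\tilde\beta_t}\quad(j\le t),\qquad \langle h_j,q_t\rangle=\langle g_j,h'_t\rangle=0\quad(\text{all }j).\tag{7}$$
Put $\tilde v_B=\operatorname{mmse}(\tilde\beta_t)$, $e=x-\mathbb E[x|x+h_t]$, and $e'=g_t-\mathbb E[g_t|\Sigma g_t+U^Hw]$. Then
$$q_{t+1}=\frac{e+\tilde\beta_t\tilde v_Bh_t}{1-\tilde\beta_t\tilde v_B},\qquad h'_t=\frac{\tilde\alpha_t\tilde v_tg_t-e'}{1-\tilde\alpha_t\tilde v_t}.$$
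For $j\le t$, the increments $h_j-h_t$ and $g_j-g_t$ are independent of $(x,w,h_t,g_t)$. Thus $e$ is orthogonal to $x+h_j$ and $x-q_{j+1}$, while $e'$ is orthogonal to $g_j-g_t$ and $g_j+h'_j$. This yields
$$\langle q_0,e\rangle=\langle q_{j+1},e\rangle=-\langle h_j,e\rangle=\tilde v_B,\qquad \langle g_j,e'\rangle=-\langle h'_j,e'\rangle=\tilde v_t.$$
Substitution proves (7) for these indices. For later $j$, regress $h_j$ on $h_t$ and $g_j$ on $g_t$.

Now condition on $(x,w)$ and the past products, written as $V^HB=B'$. For a new input $u$,
$$V^Hu=B'(B^HB)^{-1}B^Hu+\|B^\perp u\|\frac{B'^\perp z}{\|B'^\perp z\|},$$
with a fresh $z\sim\mathcal{CN}(0,I)$. By (7) and strict monotonicity, $B^HB/N$ has a nonsingular limit. Consequently $B'^\perp z\simeq z$ and
$$V^H(x-s_{t+1})\simeq\frac{\tilde\alpha_t}{\tilde\alpha_{t+1}}g_t+\frac{\sqrt{\tilde\alpha_{t+1}-\tilde\alpha_t}}{\tilde\alpha_{t+1}}z=:g_{t+1}.$$
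This vector has the required law. The initial step gives $V^Hx\simeq z=:g_0$. The step for $h_t$ is the same with $V$ and $\tilde\beta$ in place of $V^H$ and $\tilde\alpha$. ∎

### 3.2 Variance Correction

We estimate $L_t$ from the messages up to an iteration $\tau\ge t$. The variance message itself uses $\tau=t$. Abbreviate $(m_\tau,S_\tau,v_\tau)$ to $(m,S,v)$, and put $k=2\tau+1$.

Let $P\in\mathbb C^{N\times k}$ be the Gram–Schmidt orthonormalization of
$$s_1,\dots,s_\tau;\qquad r_\tau-s_\tau;\qquad r_0-r_\tau,\dots,r_{\tau-1}-r_\tau.\tag{8}$$
Define the statistic $T:\mathbb C^N\to\mathbb R^{2k+1}$ and the vector $\ell$ by
$$T(x)=\left(\sqrt{\frac2v}P^H(x-m),\ \frac{\|x-m\|^2-Nv}{v\sqrt N}\right),\qquad \ell=\left(-\sqrt{\frac{2v}N}P^H(r_t-m),\ v\right).$$
Since $r_t$ and $m$ lie in the span of $P$,
$$L_t=v+N^{-1}\|r_t-m\|^2+N^{-1/2}\ell^\top T(x).\tag{9}$$

The beliefs of the two modules are
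$$\nu=\mathcal{CN}(m,S),\qquad \mu(dx)\propto e^{-\beta_\tau^\circ\|x-r_\tau\|^2}p(dx).$$
Under $\nu$, $T$ has mean zero and covariance
$$C_A=\operatorname{diag}\{P^HSP/v,\ \operatorname{Tr}S^2/(Nv^2)\}.$$
Let $a$ and $C_B$ be its mean and covariance under the product measure $\mu$. With $D=C_A^{-1}-I$ and $K=I+C_BD$, we propose
$$\boxed{\ \hat v_{t|\tau}=v+N^{-1}\|r_t-m\|^2+N^{-1/2}\ell^\top K^{-1}a.\ }\tag{10}$$

This estimator is $\mathcal F_\tau$-measurable. It needs scalar posterior moments up to order four and $O(k^2N+k^3)$ further operations. An implementation based on the singular-value decomposition needs no additional product with $V$ or $V^H$. On events where a formula is undefined, any fixed value may be used.

**Theorem 1:** Suppose Assumptions 1 and 2, fix $t\le\tau$, and let $W_{t|\tau}=\sqrt N(L_t-\hat v_{t|\tau})$.

1. The matrix $K$ converges in probability to an invertible matrix $\bar K$. Moreover, $\ell^\top K^{-1}C_B\ell$ converges to a constant $\Theta_{t|\tau}>0$ that is the same for all admissible rules, and
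$$d_K\big(\operatorname{Law}(W_{t|\tau}|\mathcal F_\tau),\ \mathcal N(0,\Theta_{t|\tau})\big)\to0\quad\text{in probability}.\tag{11}$$
2. Every $\mathcal F_\tau$-measurable estimator $\check v$ satisfies, with $\Theta=\Theta_{t|\tau}$,
$$\limsup_{N\to\infty}\mathbb P(\sqrt N|\check v-L_t|\le c)\le\mathbb P(\sqrt\Theta|Z|\le c)\quad\text{for all }c>0.\tag{12}$$
In particular, $\liminf N\mathbb E(\check v-L_t)^2\ge\Theta$. The estimator (10) attains equality in (12).
3. The rule $\beta_t=1/\hat v_{t|t}$ is admissible.

*Proof:* We first show tightness. In the ideal model, the three groups in (8) are $q_0-q_j$, $h_\tau+q_\tau$, and $h_j-h_\tau$. By (7), they are mutually orthogonal and have nonsingular limiting Gram matrices. The ideal version of $x-m$ is $\tilde v_\tau(\tilde\alpha_\tau q_\tau-\tilde\beta_\tau h_\tau)$. It is orthogonal to all three groups and has mean square $\tilde v_\tau$. Hence $T(x)=O_p(1)$.

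In the ideal model, $\mu$ is the posterior of $x$ given $\{x+h_j\}_{j\le\tau}$. Therefore Lemma 1 also gives $T(x)-a=O_p(1)$, so $a=O_p(1)$. It further shows that $C_A,C_B,D,\ell$ have deterministic limits, marked with bars. Under $\mu$, $T-a$ is a sum of $N$ independent centered terms whose third absolute moments sum to $O_p(N^{-1/2})$.

We next derive the exact posterior. Take a reference measure under which $x$, $y$, and the Haar matrix $V$ are independent. The messages arise from adaptively chosen products with $V$ and $V^H$ that do not involve $x$. Given $\mathcal F_\tau$, we may thus write $V=OV_0$. Here $V_0$ is a fixed matrix compatible with the messages, and $O$ is uniform on the group $\mathcal U$ of unitary matrices with $OP=P$.

From now on, $S$ and $\nu$ refer to $V_0$. Let $\nu_0=\mathcal{CN}(m,vI)$. Completing squares with $m=v(\alpha_\tau s_\tau+\beta^\circ_\tau r_\tau)$ gives
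$$e^{-\|y-Ax\|^2/\sigma^2}\propto e^{-\beta^\circ_\tau\|x-r_\tau\|^2}\,\frac{\nu(O^Hx)}{\nu_0(x)},$$
with an $\mathcal F_\tau$-measurable constant. This is the factorization underlying [3]. By Bayes' rule, the true law of $(x,O)$ given $\mathcal F_\tau$ is proportional to
$$\mu(dx)\,\frac{\nu(O^Hx)}{\nu_0(x)}\,dO.\tag{13}$$

The orbits of $\mathcal U$ are the level sets of $T$, and $\nu_0$ is constant on them. Let $f_A$ and $f_0$ be the densities of $T$ under $\nu$ and $\nu_0$. Integrating out $O$ yields
$$\mathbb P(dx|\mathcal F_\tau)\propto\Lambda(T(x))\,\mu(dx),\qquad\Lambda=f_A/f_0.\tag{14}$$

We now evaluate $\Lambda$. Let $c_n$ be the eigenvalues of $S/v$, which are bounded above and away from zero. For a frequency $(\omega_1,\omega_2)\in\mathbb C^k\times\mathbb R$, put $b_n=\omega_2c_n/\sqrt N$. The characteristic function of $T$ under $\nu$ is
$$\prod_n\frac{e^{-\mathrm ib_n}}{1-\mathrm ib_n}\exp\left\{-\frac{c_n|(V_0^HP\omega_1)_n|^2}{2(1-\mathrm ib_n)}\right\}.$$
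It converges to that of $\mathcal N(0,\bar C_A)$. For some constants $c,C>0$, its modulus is at most
$$(1+c\omega_2^2/N)^{-N/2}\exp\{-c\|\omega_1\|^2/(1+C\omega_2^2/N)\}.$$
This bound decreases in $N$ and, for large $N$, is integrable against $1+\|\omega\|$. The same argument applies to $\nu_0$. Fourier inversion gives
$$\Lambda(u)\to(\det\bar C_A)^{-1/2}e^{-u^\top\bar Du/2}\quad\text{in }C^1\text{ on compact sets}.\tag{15}$$

By Markov's inequality, on $\mathcal F_\tau$-events of probability arbitrarily close to one, $a$ is bounded and the conditional laws of $T$ are uniformly tight. We may also require the preceding convergences to be uniform there. Take any sequence of realizations in these events, and a subsequence on which $a\to\bar a$ and the conditional laws converge. By (14), (15), and Lyapunov's CLT under $\mu$, the limit is proportional to
$$e^{-u^\top\bar Du/2}\,\mathcal N(\bar a,\bar C_B)(du).$$

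This measure must therefore be finite. Writing $\bar C_B=BB^\top$ with $B$ of full column rank, finiteness means $I+B^\top\bar DB\succ0$. Hence $\det\bar K>0$, and the limit equals $\mathcal N(\bar K^{-1}\bar a,\bar K^{-1}\bar C_B)$, where $\bar K^{-1}\bar C_B=B(I+B^\top\bar DB)^{-1}B^\top$. In particular,
$$\Theta_{t|\tau}\ge\frac{\bar\ell^\top\bar C_B\bar\ell}{1+\|\bar C_B\|\|\bar D\|},\qquad \bar\ell^\top\bar C_B\bar\ell=\mathbb E\operatorname{Var}(|X-\mathsf R_t|^2\mid\mathsf R_t,\mathsf R_\tau),\tag{16}$$
where $\mathsf R_j$ is a limiting coordinate of $x+h_j$. The last quantity is positive because $X$ is non-constant and $\mathsf R_t$ has a density. Together with (9), this proves part 1.

Among intervals of a given length, the centered one has the largest mass under a centered Gaussian law. Thus (11) gives (12), and Fatou's lemma gives the second-moment bound.

Finally, $\hat v_{t|t}$ depends on the rule only through $\beta_0,\dots,\beta_{t-1}$. If these are admissible, both $\hat v_{t|t}$ and $1/\beta_t^\circ$ equal $L_t+O_p(N^{-1/2})$. Part 3 follows by induction. ∎

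**Remark 1:** Theorem 1 controls the under-estimation studied in [5]. Adding $c(\ell^\top K^{-1}C_B\ell/N)^{1/2}$ to $\hat v_{t|t}$ gives an admissible message that falls below $L_t$ with limiting probability $\mathbb P(Z>c)$.

### 3.3 Limiting Accuracy

In what follows, $\kappa_A$ and $\kappa_B$ are evaluated at the limit of SE.

**Assumption 3:** $X$ is bounded and $\kappa_A\kappa_B<1$.

**Theorem 2:** Under Assumptions 1–3, $\|\bar K^{-1}\|$ is bounded uniformly in $\tau$, and $\Theta_{t|t}$ converges to a limit $\Theta_*>0$. If $X$ and $X^*$ have the same law, then
$$\Theta_*=\Theta_B+\frac{2\kappa_A}{\beta_*^2(1-\kappa_A\kappa_B)}-\frac{\kappa_A\Theta_B^2}{v_*^2+\kappa_A(\Theta_B+v_*^2-2v_*/\beta_*)},\tag{17}$$
where $\Theta_B=\mathbb E\operatorname{Var}(|\mathsf H|^2|\mathsf R)$ at $\beta=\beta_*$. Both denominators are positive.

*Proof:* Put $E_A=\bar C_A-I$ and $E_B=\bar C_B-I$, so that $\bar K=(I-E_BE_A)\bar C_A^{-1}$. The matrices $\bar C_A$, $\bar C_A^{-1}$, and $\bar C_B$ are bounded uniformly in $\tau$. In this proof, $o(1)$ refers to $\tau\to\infty$ in operator norm.

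Split $\mathbb R^{2k+1}=\mathcal S\oplus\mathcal C\oplus\mathcal R$ according to the groups in (8), placing the quadratic coordinate in the three-dimensional space $\mathcal C$. We identify linear directions with scalar variables of the limiting ideal model.

For module A, work in the basis $V$. On linear directions, $u'^\top E_Au=\mathbb E[(\mathsf c/\bar v_\tau-1)\,u'\cdot u]$. Each $u\in\mathcal S$ is a combination of the $g_0-g_j$, so it is independent of $(\lambda,w,g_\tau)$. The linear directions of $\mathcal C$ are functions of that triple. Therefore
$$E_A\mathcal S\subset\mathcal R,\qquad\|E_A|_{\mathcal S}\|^2\le\kappa_A+o(1).$$

For module B, on linear directions, $u'^\top E_Bu=\mathbb E[u'\cdot(2\mathsf C/\bar v_\tau-I)u]$. Each $u\in\mathcal R$ is circularly symmetric and independent of $(X,\mathsf R_\tau)$. Also, the mean-square distance between $m$ and $\mathbb E[X|\mathsf R_\tau]$ is $\bar v_\tau-\operatorname{mmse}(\bar\beta_\tau)\to0$. Since $r_\tau-s_\tau$ is parallel to $r_\tau-m$, the statistics in $\mathcal C$ are asymptotically functions of $(X,\mathsf R_\tau)$. After changing $E_B$ by $o(1)$, we thus have
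$$E_B\mathcal R\subset\mathcal S,\qquad\|E_B|_{\mathcal R}\|^2\le\kappa_B+o(1).$$

By the symmetry of $E_A$ and $E_B$, the product $E_BE_A$ is now block triangular. Its $\mathcal S$ and $\mathcal R$ diagonal blocks have norm at most $\sqrt{\kappa_A\kappa_B}+o(1)$. Its $\mathcal C$ block is the product of the two $\mathcal C$ blocks. The $\mathcal C$ block of
$$\bar K^{-1}\bar C_B=\bar C_A(I-E_BE_A)^{-1}\bar C_B=\bar C_B+\bar C_B(I-E_AE_B)^{-1}E_A\bar C_B\tag{18}$$
can likewise be computed from the $\mathcal C$ blocks alone. Since $\bar\ell\in\mathcal C$ for $t=\tau$, it remains to analyze the limiting $3\times3$ blocks. We keep the same symbols for them.

Let $\rho=\alpha_*/\beta_*$. Take $e_1$ as the quadratic coordinate and $e_2,e_3$ as the directions $r_\tau-m$ and $\mathrm i(r_\tau-m)$. Define
$$u=2e_1-\sqrt{2\rho}\,e_2,\qquad l=e_1-\sqrt{2\rho}\,e_2.$$
Then $\bar\ell\to v_*l$. Given $\lambda$, a coordinate of $V^H(m-s_\tau)$ has limiting variance $1/\alpha_*-\mathsf c$. It follows that
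$$E_A=\kappa_A\operatorname{diag}(1,-\rho,-\rho)=\kappa_A\left(\tfrac12uu^\top-ll^\top-\rho e_3e_3^\top\right).\tag{19}$$
Positivity of $\bar C_A$ gives $\rho\kappa_A<1$.

Put $\mathsf E=X-\mathbb E[X|\mathsf R]$. Up to functions of $\mathsf R$, the vectors $u,l,e_3$ correspond to the statistics $-2\mathsf H\cdot\mathsf E/v_*$, $|\mathsf H|^2/v_*$, and a multiple of $(\mathrm i\mathsf H)\cdot\mathsf E$. Since $\nabla_{\mathsf R}\mathsf E=-2\beta_*\mathsf C$, Gaussian integration by parts gives
$$\mathbb E\operatorname{Cov}(2\mathsf H\cdot\mathsf E,\ F(X,\mathsf R)\mid\mathsf R)=\beta_*^{-1}\mathbb E[\mathsf E\cdot\nabla_{\mathsf R}F].$$
Applying this to the three statistics yields
$$u^\top\bar C_Bu=4+2\rho+2\kappa_B,\qquad u^\top\bar C_Bl=2+2\rho,\qquad u^\top\bar C_Be_3=0.$$
Equivalently, $u^\top E_Bu=2\kappa_B$ and $u^\top E_Bl=u^\top E_Be_3=0$.

Let $E'=(l,e_3)^\top E_B(l,e_3)$. By (19),
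$$\det(I-E_AE_B)=(1-\kappa_A\kappa_B)\det\{I+\kappa_A\operatorname{diag}(1,\rho)E'\}.$$
Apply $E_B\succeq-I$ on the span of $l-u/2=-\sqrt{\rho/2}\,e_2$ and $e_3$. This gives
$$E'\succeq-\operatorname{diag}\{(\rho+\kappa_B)/2,\ 1\}\succ-\kappa_A^{-1}\operatorname{diag}(1,1/\rho).$$
The determinant is therefore positive. This proves the uniform bound and the convergence, while (16) gives $\Theta_*>0$.

Under conjugation invariance, $l^\top E_Be_3=0$. Equations (18) and (19) then give
$$\frac{\Theta_*}{v_*^2}=l^\top\bar C_Bl+\frac{\kappa_A(2+2\rho)^2}{2(1-\kappa_A\kappa_B)}-\frac{\kappa_A(l^\top\bar C_Bl)^2}{1+\kappa_Al^\top E_Bl}.$$
Substituting $l^\top\bar C_Bl=\Theta_B/v_*^2$ and $v_*(1+\rho)=1/\beta_*$ yields (17). ∎

### 3.4 Optimality among All Estimators

The messages reveal the action of $V$ on only $k$ directions. We now show that the remaining directions are useless for large $\tau$, even with unlimited computation.

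Introduce side information $z=\sqrt\epsilon\,x+w'$ with independent $w'\sim\mathcal{CN}(0,I)$. Let $\mathcal E_N(\epsilon)=N^{-1}\mathbb E\|x-\mathbb E[x|y,A,z]\|^2$.

**Assumption 4:** For some $C$, $\liminf_N\mathcal E_N(\epsilon)\ge v_*-C\epsilon$ for all small $\epsilon>0$.

This assumption concerns only the leading order of the minimum MSE. Section 4 gives a sufficient condition in terms of SE.

Fix $\tau$ and $\eta\ge1$. Constants $C$ below do not depend on $N,t,\tau,\eta$, or $\epsilon\in(0,1]$. The term $o(1)$ refers to $N\to\infty$ and is uniform in $\epsilon$.

Put $d_n=\|P^He_n\|+(1+|m_n|)/\sqrt N$. A bounded change of $x_n$ changes $T$ by at most $Cd_n$. We work on an event $\mathcal G\in\mathcal F_\tau$ on which the convergences in Sect. 3.2 are uniform and
$$\|a\|\le\eta,\qquad\sum_nd_n^2\le Ck,\qquad\max_nd_n=o(1).$$
By Lemma 1, it can be chosen with $\liminf_N\mathbb P(\mathcal G)\to1$ as $\eta\to\infty$.

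Write $z=Oz'$. For any $x\in\mathbb C^N$, let $\mathbb E_x$ average over $(O,z')$ with density
$$\frac{\nu(O^Hx)}{\nu_0(x)\Lambda(T(x))}\,\pi^{-N}e^{-\|z'-\sqrt\epsilon O^Hx\|^2}.\tag{20}$$
By (13), this is the conditional expectation given $(x,\mathcal F_\tau)$.

For a smooth real function $G(O,z')$, define its anti-Hermitian gradient $J=P^\perp JP^\perp$ by
$$\partial_sG(e^{s\Omega}O,z')|_{s=0}=\operatorname{Tr}(\Omega J)$$
for all anti-Hermitian $\Omega$ with $\Omega P=0$.

**Lemma 2:** Let $|G|\le2$ and $\bar G(x)=\mathbb E_xG$. Let $\zeta_n\ge0$ satisfy $\sum_n\zeta_n^2\le C$ and $\max_n\zeta_n=o(1)$. On $\mathcal G$, uniformly over $x$ with bounded elements and $\|T(x)\|\le3\eta$,
$$\sum_n\zeta_n\sup_{|\Delta|\le C}|\bar G(x+\Delta e_n)-\bar G(x)|\le C\sqrt{k\epsilon}+\frac CN\mathbb E_x\|Jx\|+o(1)\left(1+\frac{\mathbb E_x\|J\|_F^2}N\right)^{1/2}.$$

*Proof:* We first differentiate conditional expectations under $\nu$. Let $\Gamma=\nabla T^\top S\nabla T$. On $\|T\|\le5\eta$, the columns of $\nabla T$ are asymptotically orthogonal, so $\|\Gamma\|+\|\Gamma^{-1}\|\le C$. For $\dot u\in\mathbb R^{2k+1}$, the field $\xi=S\nabla T\,\Gamma^{-1}\dot u$ satisfies $\nabla T^\top\xi=\dot u$ and $\|\xi\|\le C\|\dot u\|$.

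Write $\operatorname{div}_\nu\xi=\nu^{-1}\operatorname{div}(\nu\xi)$. Integration by parts against test functions of $T$ gives, for smooth $F$,
$$\partial_{\dot u}\mathbb E_\nu[F|T=u]=\mathbb E_\nu[\partial_\xi F|T=u]+\operatorname{Cov}_\nu(F,\operatorname{div}_\nu\xi\mid T=u).\tag{21}$$
Since $\nabla\Gamma=O(N^{-1/2})$, direct calculation shows
$$\operatorname{div}_\nu\xi=-T^\top\operatorname{diag}(2,\dots,2,4)\,\Gamma^{-1}\dot u+O(N^{-1/2})\|\dot u\|.$$

Apply (21) to $F=\|\Gamma-\mathbb E_\nu\Gamma\|_F^2$. Its conditional mean is Lipschitz in $u$, uniformly in $N$. Moreover, $\mathbb E_\nu F=O(1/N)$, and $f_A$ is bounded below on compact sets. The conditional mean thus tends to zero uniformly on $\|u\|\le4\eta$. Consequently, for every uniformly bounded $F$, the covariance in (21) is $o(1)\|\dot u\|$.

We next differentiate $\bar G$. Put $\hat x=P^\perp x/\|P^\perp x\|$, and note that $\|P^\perp x\|^2=Nv(1+o(1))$. Under $\mathbb E_x$, the vector $b=O^Hx$ has law $\nu(\cdot\,|T=T(x))$. Given $b$, the matrix $O$ is uniform subject to $O\hat b=\hat x$, and $z'\sim\mathcal{CN}(\sqrt\epsilon\,b,I)$.

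Move $x$ with velocity $f$, and move $b$ with the velocity $\xi$ for $\dot u=\nabla T(x)^\top f$. Then $O\xi=\Pi f$, where
$$\Pi=OSO^H\,\nabla T(x)\,\Gamma(b)^{-1}\nabla T(x)^\top,\qquad\|\Pi\|\le C.$$
Multiplying $O$ on the left and right by rotations that follow $\hat x$ and $\hat b$ preserves its conditional uniformity. The resulting velocity is $\Omega O$, with
$$\Omega=f'\hat x^H-\hat xf'^H-(\hat x^Hf')\hat x\hat x^H,\qquad f'=\frac{(I-\Pi)f}{\|P^\perp x\|}.$$
The change in the mean of $z'$ contributes at most $C\sqrt\epsilon\|\xi\|$. Hence (21) gives
$$|\partial_f\bar G(x)-\mathbb E_x[f\cdot Y(x)]|\le(C\sqrt\epsilon+o(1))\|\dot u\|,\tag{22}$$
$$Y(x)=(I-\Pi)^\top\frac{\hat x(\hat x^HJ\hat x)-2J\hat x}{\|P^\perp x\|},\qquad\|Y(x)\|\le\frac{C\|Jx\|}N.$$

It remains to compare different base points, with $(O,z')$ fixed. The vector $Y(x)+2Jx/\|P^\perp x\|^2$ is a combination of $\hat x$ and the columns of $\nabla T(x)$. Its coefficients are $O(\|J\|_F/\sqrt N)$ and have gradients $O(\|J\|_F/N)$. Thus
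$$|Y_n(x+\Delta e_n)-Y_n(x)|\le\frac{C_\tau}N\left\{|J_{nn}|+\frac{|(Jx)_n|}{\sqrt N}+(d_n+|\hat x_n|)\|J\|_F\right\},$$
where $C_\tau$ may depend on $\tau$. For $Y_n^{\max}=\sup_\Delta|Y_n(x+\Delta e_n)|$, this implies
$$\|Y^{\max}\|\le(C\|Jx\|+C_\tau\|J\|_F)/N.\tag{23}$$

Let $f$ be bounded with at most two nonzero elements. By (15) and (20), the density of $\mathbb E_{x+f}$ relative to $\mathbb E_x$ is $(1+o(1))\mathsf L(f)$, where
$$\mathsf L(f)=\exp(2f\cdot\varrho-f^HQf),\qquad Q=OS^{-1}O^H+(\epsilon-v^{-1})I,$$
and $\varrho$ does not depend on $f$. Therefore $\mathbb E_x\mathsf L(f)=1+o(1)$.

We have $\|Q\|\le C$ and $\mathsf L(f)\mathsf L(f')=\mathsf L(f+f')e^{2f\cdot Qf'}$. Hence $\mathsf L(f)$ has bounded moments, and
$$|\operatorname{Cov}_x(\mathsf L(\Delta e_n),\mathsf L(\Delta e_j))|\le o(1)+C(\mathbb E_x|Q_{nj}|^2)^{1/2}.$$
Since $\sum_j|Q_{nj}|^2\le C$, the sum $\sum_n\zeta_n^2\mathsf L(\Delta e_n)$ has bounded mean and variance $o(1)$ for each fixed $\Delta$.

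Put $\mathsf L_n^{\max}=\sup_\Delta\mathsf L(\Delta e_n)$. Its square is at most $C\sum_{\Delta'}\mathsf L(\Delta'e_n)$, where $\Delta'$ ranges over $\{\pm C',\pm\mathrm iC'\}$ for a large constant $C'$. Thus $\{\sum_n(\zeta_n\mathsf L_n^{\max})^2\}^{1/2}$ is at most $C$ plus a term that vanishes in $L^2$.

Finally, integrating (22) along a segment gives
$$|\bar G(x+\Delta e_n)-\bar G(x)|\le C\mathbb E_x[\mathsf L_n^{\max}Y_n^{\max}]+(C\sqrt\epsilon+o(1))d_n.$$
Multiply by $\zeta_n$ and sum. The Cauchy–Schwarz inequality and (23) finish the proof. ∎

By (12), $\Theta_{t|\tau}$ is non-increasing in $\tau$. Denote its limit by $\Theta_{t|\infty}$.

**Theorem 3:** Under Assumptions 1–4,
$$\lim_{\tau\to\infty}\max_{t\le\tau}\limsup_{N\to\infty}\mathbb E\,d_K\big(\operatorname{Law}(W_{t|\tau}|y,V),\ \mathcal N(0,\Theta_{t|\tau})\big)=0.\tag{24}$$
For every $t$, every estimator $\check v(y,A)$ satisfies (12) with $\Theta=\Theta_{t|\infty}$, and $\hat v_{t|\tau}$ approaches this bound as $\tau\to\infty$. Furthermore,
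$$\lim_{t\to\infty}\Theta_{t|\infty}=\lim_{t\to\infty}\Theta_{t|t}=\Theta_*.$$
Thus the proposed variance message is efficient among all estimators when $N\to\infty$ and then $t\to\infty$.

*Proof:* We use Stein's method [16]. Drop the subscripts of $W$ and $\Theta$, and fix $\omega\in\mathbb R$. Constants may depend on $\omega$. Let $\varphi(u)$ and $\phi(u)$ be the real parts, or both the imaginary parts, of
$$e^{\mathrm i\omega u}-e^{-\Theta\omega^2/2}\qquad\text{and}\qquad-\mathrm i\int_0^\omega e^{\mathrm isu-\Theta(\omega^2-s^2)/2}ds.$$
Then $\Theta\phi'(u)-u\phi(u)=\varphi(u)$, and $\phi,\phi',\phi''$ are bounded. Set $G=\mathbb E[\varphi(W)|y,V,z]$. We shall bound $\mathbb EG^2=\mathbb E[\bar G(x)\varphi(W)]$.

*Stein identity.* Let $\theta=K^{-\top}\ell$. By Theorem 2, $\|\theta\|\le C$ on $\mathcal G$, and
$$W=\theta^\top(T-a)+\theta^\top C_BDT.\tag{25}$$
Write $T-a=\sum_nT_n(x_n)$ with $\mu$-centered summands. On the support of $X$, $|\theta^\top T_n|\le\zeta_n$, where $\zeta_n=C\{|(P\theta')_n|+(1+|m_n|)/\sqrt N\}$ and $\theta'\in\mathbb C^k$ is the linear part of $\theta$. These weights satisfy the conditions of Lemma 2.

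Take a smooth cutoff $0\le\chi\le1$ that equals one on the unit ball, vanishes outside radius two, and has $\|\nabla\chi\|\le2$. Put
$$\psi(u)=\phi(\ell^\top(u-K^{-1}a))\,\chi(u/\eta),\qquad\Psi=\Lambda\psi.$$

Let $x^{(n)}$ be $x$ with its $n$th element resampled from $\mu$, and let $T^{(n)}=T(x^{(n)})$. Since $T_n(x_n)$ is centered and independent of $x^{(n)}$,
$$\begin{aligned}\mathbb E_\mu[\theta^\top(T-a)\Psi\bar G]={}&\sum_n\mathbb E_\mu\big[\theta^\top T_n\,\bar G(x)\{\Psi(T)-\Psi(T^{(n)})\}\big]\\&+\sum_n\mathbb E_\mu\big[\theta^\top T_n\,\Psi(T^{(n)})\{\bar G(x)-\bar G(x^{(n)})\}\big].\end{aligned}\tag{26}$$

Under $\mu$, $\sum_nT_nT_n^\top\theta$ has mean $C_B\theta$ and variance $o(1)$. By (15) and Taylor's theorem, the first sum in (26) equals
$$\mathbb E_\mu[\bar G\Lambda\,\theta^\top C_B(\nabla\psi-\psi DT)]+o(1).$$
In the second sum, $|\Psi(T^{(n)})|\le C\Lambda(T)1\{\|T\|\le3\eta\}$, so Lemma 2 applies.

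Divide (26) by $\mathbb E_\mu\Lambda$, which is bounded below on $\mathcal G$ for fixed $(\tau,\eta)$. Using (14), (25), and $\theta^\top C_B\ell=\Theta+o(1)$, we obtain
$$\begin{aligned}\mathbb EG^2\le{}&C\sqrt{k\epsilon}+\frac CN\mathbb E\|Jx\|+o(1)\left(1+\frac{\mathbb E\|J\|_F^2}N\right)^{1/2}\\&+C\{\eta^{-1}+\mathbb P(\mathcal G^c)+\mathbb P(\|T\|>\eta)\}.\end{aligned}\tag{27}$$

*Gradient bound.* Let $\bar x$ and $C_x$ be the mean and covariance of $x$ given $(y,V,z)$. Let $c_\varphi$ be the conditional covariance of $\varphi(W)$ and $x$. Differentiating the posterior gives
$$J=-P^\perp\operatorname{Cov}(\varphi(W),\ x\mathsf s^H-\mathsf sx^H\mid y,V,z)P^\perp,$$
$$\mathsf s=\sigma^{-2}A^H(y-Ax)+\sqrt\epsilon(z-\sqrt\epsilon\,x).$$

Expand around $\bar x$. The linear terms have Frobenius norm at most $C(\sqrt N+\|y\|+\|z\|)\|c_\varphi\|$. The conditional covariance of $\varphi(W)$ and $(x-\bar x)(x-\bar x)^H$ lies between $-2C_x$ and $2C_x$, so the quadratic terms have norm at most $C\|C_x\|_F$. Since $\|y\|+\|z\|\le C\sqrt N$ except with exponentially small probability,
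$$\mathbb E\|J\|_F^2\le CN\mathcal I(\epsilon)+o(1),\qquad\mathcal I(\epsilon)=\mathbb E\|c_\varphi\|^2+N^{-1}\mathbb E\|C_x\|_F^2.\tag{28}$$

For a bounded real variable $F$ determined by $(x,y,V)$, the stochastic-localization identity [17] states
$$-\frac d{d\epsilon}\mathbb E\operatorname{Var}(F|y,V,z)=2\mathbb E\|\operatorname{Cov}(F,x|y,V,z)\|^2.$$
Applying it to $\varphi(W)$ and to the real coordinates of $x$ gives $\int_0^1\mathcal I(\epsilon)d\epsilon\le C$. For $\tau\ge2$, we can therefore choose $\epsilon\in[\tau^{-3},\tau^{-2}]$, depending on $N$, such that
$$\epsilon\,\mathcal I(\epsilon)\le C/\log\tau.\tag{29}$$

*Use of Bayes optimality.* By (29), $\mathbb E\|C_x\|_F=o(N)$. Also, $N^{-1}\|P^\perp x\|^2$ is bounded and tends to $\bar v_\tau$ in probability. Hence
$$N^{-1}\mathbb E\|P^\perp\bar x\|^2=\bar v_\tau-\mathcal E_N(\epsilon)+o(1)\le C\epsilon+o(1).$$
Here $\bar v_\tau-v_*$ decays geometrically by Assumption 3. Assumption 4 applies uniformly on $[\tau^{-3},\tau^{-2}]$, by monotonicity of $\mathcal E_N$ and a finite dyadic grid.

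Since $\mathbb E[\|Jx\|^2|y,V,z]\le\|J\|_F^2(\|P^\perp\bar x\|^2+\|C_x\|_F)$, the Cauchy–Schwarz inequality gives
$$N^{-1}\mathbb E\|Jx\|\le C\sqrt{\epsilon\,\mathcal I(\epsilon)}+o(1).$$
Insert this into (27), let $N\to\infty$, and then let $\eta\to\infty$. Jensen's inequality removes $z$ and yields
$$\limsup_N\mathbb E\big[\mathbb E[\varphi(W)|y,V]^2\big]\le C/\sqrt{\log\tau}.\tag{30}$$

*Conclusion.* The $L^2(e^{-\omega^2}d\omega)$ distance between characteristic functions metrizes weak convergence. By (30) and dominated convergence, (24) holds for that distance. By (16), continuity on $\bar\beta_0\le\bar\beta_t\le\bar\beta_\tau\le\beta_*$, and Theorem 2, all $\Theta_{t|\tau}$ lie in a compact subset of $(0,\infty)$. Thus (24) also holds for $d_K$.

The interval argument used for (12) now applies to every function of $(y,V)$, with an error that vanishes as $\tau\to\infty$. This proves the lower bound. Applying it with $\tau=t$ to the estimator $\hat v_{t|\tau'}$ gives
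$$\mathbb P(\sqrt{\Theta_{t|\tau'}}|Z|\le1)\le\mathbb P(\sqrt{\Theta_{t|t}}|Z|\le1)+o_t(1),$$
uniformly in $\tau'\ge t$. Hence $\Theta_{t|t}-\Theta_{t|\infty}\to0$. ∎

## 4. Evaluation for Massive MIMO

We first reduce Assumption 4 to a scalar condition. The proof follows the area argument of Montanari and Tse [18].

**Proposition 1:** Suppose Assumptions 1 and 2 with bounded $X$. Replace $\lambda/\sigma^2$ in (5) with $\gamma\lambda+\epsilon$. Assume $\kappa_A\kappa_B<1$ at every fixed point along the path
$$\{(\gamma,0):0<\gamma\le\sigma^{-2}\}\cup\{(\sigma^{-2},\epsilon):\epsilon\ge0\}.$$
Then Assumptions 3 and 4 hold.

*Proof:* The fixed point $(\alpha,\beta,v)$ is unique at each point of the path, since the SE map has slope below one at all its fixed points. By the implicit function theorem, it is piecewise $C^1$. Let $I_X(\beta)=\int_0^\beta\operatorname{mmse}$ and
$$\Phi=I_X(\beta)+\mathbb E\log(\alpha+\gamma\lambda+\epsilon)-\log(\alpha+\beta).$$
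This function is stationary in $(\alpha,\beta)$. Hence $\partial_\gamma\Phi=\mathbb E[\lambda/(\alpha+\gamma\lambda+\epsilon)]$ and $\partial_\epsilon\Phi=v$.

Let $i_N=N^{-1}I(x;y,z|A)$ at noise variance $1/\gamma$. By the I-MMSE relation [19], its partial derivatives are the minimum MSEs of $Ax$ and $x$, divided by $N$.

The pair $(y,V^Hz)$ is again a model of the form (1), up to scaling. Apply Lemma 1 to it, and project the estimates $Am_t$ and $m_t$ onto balls of radius $C\sqrt N$ to pass to expectations. Letting $t\to\infty$ shows that the derivative of $\Phi-i_N$ along the path has a nonnegative limit inferior.

The difference $\Phi-i_N$ starts at zero. Since $\epsilon\le\beta\le\epsilon+\gamma$ and $i_N\ge I_X(\epsilon)$, it is at most $\gamma\operatorname{mmse}(\epsilon)+\log(1+\gamma/\epsilon)$, which vanishes as $\epsilon\to\infty$. Fatou's lemma now gives $i_N\to\Phi$ on the whole path. Concavity in $\epsilon$ implies $\mathcal E_N(\epsilon)\to v=v_*-O(\epsilon)$ for $\epsilon>0$. ∎

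Consider massive multiple-input multiple-output (MIMO) with i.i.d. Rayleigh fading, in which $A$ has independent $\mathcal{CN}(0,1/M)$ elements. Define
$$\delta_0=\sup_{\beta>0}\beta^2|\operatorname{mmse}'(\beta)|.$$
Its reciprocal is the minimum recovery threshold of Jeon et al. [20]. Their numerical values give $\delta_0\approx0.678$ for QPSK, $1.017$ for 16-QAM, and $1.187$ for 64-QAM.

**Corollary 1:** Consider i.i.d. Rayleigh fading and a finite constellation with zero mean and unit variance.

1. If $\delta>\delta_0$, then Theorems 1–3 apply at every SNR $1/\sigma^2$.
2. Let $\delta>1$ and let the law of $X$ be conjugation-invariant. For all small $\sigma^2$, Assumption 3 holds and $\Theta_*\le Ce^{-c/\sigma^2}$, with constants $c,C>0$.
3. Let $\delta>1$, and evaluate (4) on the messages of the conventional or the proposed EP. For every $t$ and every SNR, it satisfies (12) with
$$\Theta=\Theta_{t|t}+\sigma^4(\delta-1)/\delta^2.$$

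*Proof:* The Marchenko–Pastur equation gives $\beta=\epsilon+(1/\gamma+v/\delta)^{-1}$. Differentiating it yields $\kappa_A=q/(1-q)$ with $q=(\beta-\epsilon)^2v^2/\delta$. At a fixed point, $\kappa_A\kappa_B<1$ is therefore equivalent to $(\beta-\epsilon)^2|\operatorname{mmse}'(\beta)|<\delta$. Part 1 follows from Proposition 1.

For $\delta>1$, the bound $v_*\le1/\beta_*$ gives $\beta_*\ge(1-1/\delta)/\sigma^2$. Comparison with the nearest-point decision shows that $v_*$ and $\Theta_B$ are at most $Ce^{-c\beta_*}$. Since $|\operatorname{mmse}'|\le C\operatorname{mmse}$, both $\kappa_A$ and $\kappa_A\kappa_B$ are exponentially small. Part 2 follows from (17).

For part 3, let $w_\perp=A^\perp w$. It is independent of $x$, the messages, and the part of $y$ in the range of $A$. It enters (4) only through the additive term $\|w_\perp\|^2/M$. After centering and scaling by $\sqrt N$, this term converges to $\mathcal N(0,\sigma^4(\delta-1)/\delta^2)$. Convolving with (11) and repeating the interval argument proves the claim. ∎

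For $\delta>1$, the estimator in [5] is thus strictly suboptimal on these messages in every iteration. In the setting of part 2, its variance after many iterations exceeds that of (10) by a factor exponential in the SNR.

The overloaded system simulated in [5], with 16-QAM and $\delta=10/11$, is covered by Theorem 1. It lies below $\delta_0$, so we have not verified Assumption 4 for it at high SNR. Our results concern the accuracy of the variance message. Its effect on the symbol error rate is not analyzed here.
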